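# When Subgraph Counts Fail: Tight Exponents for the Erdős–Rényi Fixed Point of Bounded Polynomial Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete graph diffusion starts from an Erdős–Rényi (E-R) graph. Jamadandi, Keriven and Roumy showed that standard GNNs with fixed weights return such a graph nearly to E-R, and that counts of a fixed template do not help. We determine how large the templates must be before they do. Our denoisers are linear combinations of rooted subgraph counts with at most $r$ non-root nodes. The coefficients are arbitrary, provided that the output lies in $[0,1]$ on every graph. On $G(n,p)$ with $p\le1/2$, $np\to\infty$ and output density $O(p)$, the fixed point persists up to $r\approx\max\{\sqrt{np},n^{1/4}\}$ and no further, within a factor $\sqrt{\log n}$. For a sampler with a fixed number $T$ of steps started from $G(n,1/2)$, the critical polynomial degree is $n^{1/(2T)}$, up to logarithms. Below it every output is quasirandom, and above it any continuous graphon can be generated. The main tool is a variance inequality valid for every prior with i.i.d. node latents and conditionally independent edges, including the Latent Sociability Prior.

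## 1 Introduction

Discrete diffusion models [2, 3] generate a graph by repeatedly applying a permutation-equivariant denoiser to an E-R sample. Without node features, all differences between the generated nodes must come from random fluctuations of the edges.

Jamadandi, Keriven and Roumy [1] identified an obstacle to this. A GCN, GIN or GAT with fixed weights gives nearly constant edge predictions on a large E-R graph (their Theorem 4.2). Counts of a fixed template are nearly constant across nodes too (their Lemma 4.3). They call this a fixed-point pathology, and propose the Latent Sociability Prior (LSP) as a remedy.

Both statements keep the model fixed while the graph grows. This leaves open what happens when templates grow with $n$ and are combined with freely chosen coefficients. One count with $r$ non-root nodes, normalized as a density, is a U-statistic with variance $O(r/n)$. Signed combinations behave differently. For example, a Chebyshev polynomial in the node degree has exponentially large coefficients, stays bounded, and amplifies fluctuations. Bounding the counts one at a time gives little control over such a function.

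We find how much these cancellations can achieve. Our only constraint on the coefficients is that the denoiser returns a probability on every input. The contributions are:

1. **A variance inequality.** Under any latent-variable prior, a $[0,1]$-valued rooted statistic of order $r$ has conditional variance $O(q(1-q)r^2\log(4r)/n)$ around its conditional mean $q$ given the roots (Theorem 1).
2. **The threshold for one call.** For $p\le1/2$, $np\to\infty$ and output density $O(p)$, the critical order is $\max\{\sqrt{np},n^{1/4}\}$, within a factor $\sqrt{\log n}$. For $p\le n^{-1/2}$ there is no logarithmic gap (Theorem 2).
3. **The threshold for a sampler.** With a fixed number $T$ of steps from $G(n,1/2)$, bounded polynomial denoisers pass from generating only quasirandom graphs to generating any continuous graphon at degree $n^{1/(2T)}$, up to logarithms (Theorem 3).
4. **A limit on further extension.** Under the LSP, the analogue of Theorem 1 for wide embeddings of bounded norm fails at order $n^{1/3}\log n$ (Proposition 4).

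## 2 Related work

**GNNs on random graphs.** Convergence and concentration are known for broad languages of aggregation functions [4, 5]. As in [1], the expression is fixed as $n$ grows. Equivariant polynomials, which we allow to depend arbitrarily on $n$, are an established measure of GNN expressivity [6].

**Bounded polynomials with symmetry.** Aaronson and Ambainis [7] conjectured that a bounded low-degree polynomial with large variance has an influential variable; see [8] for a recent proof. Combined with symmetry, this gives concentration below a small power of $n$. The closest earlier arguments are those of Chailloux [10] and Ben-David et al. [11], building on Zhandry [9]. They simulate symmetric $r$-query quantum algorithms from $O(r^3)$ sampled indices or vertices, which corresponds to the range $r\ll n^{1/3}$. Sharper simulations have appeared recently [12, 13]. These concern acceptance probabilities of quantum algorithms, a subclass of bounded polynomials. To our knowledge, the square-root range for all bounded polynomials on random graphs and the density-dependent threshold are new.

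**Techniques.** Markov and Bernstein inequalities for symmetrized polynomials go back to Nisan and Szegedy [14] and Paturi [15], as does the use of Chebyshev polynomials to show tightness. We also borrow the Hoeffding decomposition for random graphs [16], dyadic noise levels [17], and the Gromov–Milman iteration from variance to tails [18]. The additional step here is to insert one new node at every position of a partially resampled graph. By symmetry, these insertions add up without cancellation.

## 3 Background on priors and polynomial denoisers

**Latent-variable priors.** Node latents $\xi_1,\dots,\xi_n$ are i.i.d. Given them, edges are independent, with $\mathbb P(e_{ij}=1)=W(\xi_i,\xi_j)$ for a symmetric measurable $W$. The latent law and $W$ may depend on $n$. A constant $W$ with no latents gives $G(n,p)$. Gaussian latents with $W(u,u')=1-\exp(-e^{u+u'})$ give the LSP.

We write $G=(\xi,\mathbf E)$ for the attributed graph. Its restriction $G[S]$ to a node set $S$ includes the latents of those nodes.

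**Definition 1.** Let $R\subset[n]$ be a set of at most two roots, and let $r\ge1$. An *$R$-rooted statistic of order $r$* is a function that is invariant under permutations of the non-root nodes and has the form
$$
f(G)=\sum_{S\subseteq[n]\setminus R,\ |S|\le r} f_S(G[R\cup S]),
$$
with each $f_S$ bounded and measurable. A *denoiser of order $r$* is a permutation-equivariant family $\hat p_{ij}=\hat p_{ji}$ of $\{i,j\}$-rooted statistics of order $r$, with values in $[0,1]$ **on every input**.

Without latents, these statistics are exactly the linear combinations of rooted subgraph counts with at most $r$ non-root nodes. Orders add under multiplication, and a polynomial of degree $D$ in the edges has order $2D$. The definition therefore covers equivariant polynomial networks with outputs in $[0,1]$, whatever their width, weights or tensor order. It also allows dependence on $e_{ij}$, the edge modulation discussed in [1].

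The *output* of a denoiser is the graph with independent edges of probabilities $\hat p_{ij}$.

**The sampler.** We use the sampler of [3], as presented in [1]. Fix a schedule $1=\bar\alpha_0>\dots>\bar\alpha_T\ge0$ and put $\alpha_t=\bar\alpha_t/\bar\alpha_{t-1}$. Forward step $t$ keeps an edge state with probability $\alpha_t$, and otherwise redraws it from $\mathrm{Bernoulli}(p)$. Let $k_t(e,e^0)$ be the resulting probability that $e^{t-1}=1$, given $e^t=e$ and the clean state $e^0$.

Starting from $\mathbf E^T\sim G(n,p)$, the sampler draws the edges of $\mathbf E^{t-1}$ independently, with probabilities
$$
f^t_{ij}(\mathbf E^t)=k_t(e^t_{ij},1)\,\hat p^{\,t}_{ij}(\mathbf E^t)+k_t(e^t_{ij},0)\,\bigl(1-\hat p^{\,t}_{ij}(\mathbf E^t)\bigr).\tag{1}
$$

## 4 Extent of the Erdős–Rényi fixed point

All proofs are in Appendix A.

**Bounded statistics concentrate.**

**Theorem 1.** *Let $G$ follow any latent-variable prior on $n\ge3$ nodes. Let $f$ be an $R$-rooted statistic of order $r$ with values in $[0,1]$ on every input. Put $N=n-|R|$ and $q=\mathbb E[f\mid G[R]]$. Then*
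$$
\operatorname{Var}(f\mid G[R])\le 15\,q(1-q)\,\frac{r^2\log_2(4r)}{N}.
$$

**Structural node features.** Let $\mathbf X$ consist of $d$ equivariant node features of order $r$, each with values in $[0,1]$. On $G(n,p)$, for every $p$, their standard deviation across nodes satisfies
$$
\mathbb E\,\mathtt{std}(\mathbf X)^2\le \frac{4d\,r^2\log_2(4r)}{n-1}.
$$
For fixed $d$, this extends the conclusion of Lemma 4.3 of [1] from one fixed template to all bounded combinations of templates of size $o(\sqrt{n/\log n})$. The bound can be inserted into their Theorem 4.2.

**Latent features.** Under the LSP, or under E-R with i.i.d. random node features, Theorem 1 shows that a denoiser of order $o(\sqrt{n/\log n})$ is close in $L^2$ to a function of $(\xi_i,\xi_j,e_{ij})$. Its prediction is asymptotically unaffected by the rest of the sampled graph.

**The critical template size.** An additive error says little about sparse graphs. We therefore compare the number of differing edges with $n^2p$.

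**Theorem 2.** *Let the input be $G(n,p)$, with $p\le1/2$ and $np\to\infty$.*

*(a) Consider denoisers of order $r=r_n$ with $p':=\mathbb E\hat p_{12}=O(p)$. If*
$$
\min\left\{\frac{r^2\log(4r)}{np},\ \frac{r^4}{n}\right\}\to0,
$$
*then the output can be coupled with $G(n,p')$ so that the expected number of differing edges is $o(n^2p)$.*

*(b) There are denoisers of order $O(\max\{\sqrt{np},n^{1/4}\})$ with $\mathbb E\hat p_{12}=\Theta(p)$ whose output degrees satisfy $\mathbb E|\deg(1)-\deg(2)|=\Omega(np)$. In particular, the conclusion of (a) fails for them.*

The exponent $1/4$ comes from positivity. A nonnegative prediction of mean $O(p)$ cannot have Gaussian fluctuations of size $p$, so it needs terms that are nonlinear in the edges. We show that these terms have size $o(p)$ while $r^4\ll n$. Thus templates of size $n^{1/4}$ are needed even when the mean degree is only $\log n$.

## 5 Beyond a single prediction

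**The whole reverse process.** Successive steps compose, so we now measure denoisers by their degree in the edge variables.

**Theorem 3.** *Consider the sampler (1) with featureless denoisers that are polynomials of degree at most $D\ge1$.*

*(a) For every $n\ge3$, $p\in(0,1)$, $T$ and schedule, there is $p_0\in[0,1]$ such that every $[0,1]$-valued polynomial $F$ on graphs of degree at most $k$, $k\ge1$, satisfies*
$$
\bigl|\mathbb E F(\mathbf E^0)-\mathbb E F(G(n,p_0))\bigr|\le Ck\,\frac{(D+1)^T\log^{5/2}n}{\sqrt n},
$$
*where $C$ is absolute. If $(D+1)^T\log^{5/2}n=o(\sqrt n)$, the cut distance from $\mathbf E^0$ to the constant graphon $p_0$ tends to zero in probability.*

*(b) Fix $T$, a schedule, $p=1/2$ and a continuous graphon $W$ on $[0,1]^2$. If $D^T/\sqrt n\to\infty$, there are such denoisers for which $\mathbf E^0\to W$ in cut distance, in probability.*

**Wide embeddings.** The proof in [1] first shows that node embeddings concentrate in Euclidean norm. One might hope for a dimension-free version of Theorem 1 for such embeddings. This is false.

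**Proposition 4.** *Under the LSP with non-degenerate Gaussian latents $u_i$, there are equivariant embeddings $\mathbf x_i\in\mathbb R^{n^3}$ with coordinates of order $O(n^{1/3}\log n)$, such that $\|\mathbf x_i\|\le1$ on every input and*
$$
\mathbb E\bigl\|\mathbf x_i-\mathbb E[\mathbf x_i\mid u_i]\bigr\|^2\to\tfrac14 .
$$

Consequently, an argument that applies equally to vectors of any dimension cannot prove Theorem 1.

## 6 Conclusion

The E-R fixed point extends to all bounded combinations of subgraph counts, with templates of polynomial size. For output density $O(p)$ and growing mean degree, the critical size is about $\max\{\sqrt{np},n^{1/4}\}$. The matching examples use only node degrees. Within this class, cycles, cliques and all other templates therefore cannot improve the exponent.

**Limitations and future work.** Boundedness on every graph is essential. A steep sigmoid of the standardized degree escapes the fixed point although its argument has order one, so our results do not cover general nonlinear networks with large weights. Theorem 3(a) is informative only for $T=O(\log n)$, and it does not treat the latent updates of the joint sampler in [1]. The examples are explicit constructions, and we do not claim that training finds them. We leave open whether the logarithm in Theorem 1 is necessary.

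## Appendix A: Proofs

We use two classical inequalities [19].

- **Bernstein–Szegő.** A real trigonometric polynomial $F$ of degree at most $d$ with values in $[0,1]$ satisfies $(F')^2\le d^2F(1-F)$.
- **V. Markov.** If a real polynomial of degree at most $d$ is bounded by $1$ on $[-1,1]$, its coefficient of $t^k$ has absolute value at most $d^k/k!$.

Put $\vartheta(y)=\arccos(1-2y)\in[0,\pi]$. We have $|y-q|=\sin\frac{\vartheta(y)+\vartheta(q)}2\,\sin\frac{|\vartheta(y)-\vartheta(q)|}2$. Concavity of the sine then gives
$$
|y-q|\ge\frac{\sqrt{q(1-q)}}{\pi}\,|\vartheta(y)-\vartheta(q)|.\tag{2}
$$

### A.1 Proof of Theorem 1

Condition on $G[R]$ throughout, and let $V=[n]\setminus R$. We may assume $r\le N/2$, since otherwise the claim follows from $\operatorname{Var}f\le q(1-q)$.

**Orthogonal decomposition.** Let $x$ be an attributed graph on the roots and at most $N$ other nodes. Define $\bar f(x)$ as the mean of $f$ after completing $x$ to $n$ nodes, with the new latents and edges drawn from the prior. By invariance, the positions assigned to the non-root nodes of $x$ do not matter.

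For a set $S$ of at most $N$ non-root nodes, in a sample of any size, define
$$
h_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\bar f(G[R\cup A]),
\qquad\text{so that}\qquad
\bar f(G[R\cup A])=\sum_{S\subseteq A}h_S.\tag{3}
$$
The conditional mean of $\bar f(G[R\cup B])$ given $G[R\cup A]$ is $\bar f(G[R\cup(A\cap B)])$. Hence
$$
\mathbb E[h_S\mid G[R\cup A]]=0\qquad\text{unless } S\subseteq A,\tag{4}
$$
and the $h_S$ are orthogonal. If $|S|>r$, each summand of $f$ misses a node of $S$, so $h_S=0$.

For $|S|=v$, write $\sigma_v^2=\mathbb Eh_S^2$ and $w_v=\binom Nv\sigma_v^2$. Then $\operatorname{Var}f=\sum_{v=1}^r w_v$.

**Replacing nodes.** Extend $G$ to a sample $G^+$ with one more node $*$. Let $b$ consist of the latent of $*$ and its edges to $[n]$. Let $\nu_G$ be the law of $b$ given $G$.

Fix $G$. Give each $k\in V$ a state $s_k$, which is either "keep" or a value of $b$. Build an $n$-node graph as follows.

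- Roots and kept nodes retain their latents and mutual edges.
- A node in state $b$ takes from $b$ its latent and its edges to the roots and kept nodes.
- Edges between two replaced nodes are drawn independently using $W$.

Let $\Phi(s)\in[0,1]$ be the mean of $f$ on this graph. The law of the graph induced on $R\cup S$ depends only on the states in $S$. Thus $\Phi$ is a sum of functions of at most $r$ states each.

**A trigonometric polynomial.** Fix $\varepsilon\in(0,1]$ and put $\rho=1-\varepsilon$. Take any $g$ with $\int g\,d\nu_G=0$ and $\int g^2d\nu_G=1$. For real $\theta$, draw the states independently from
$$
\pi_\theta=\rho\cos^2\theta\;\delta_{\rm keep}
+\bigl(\sqrt\varepsilon\cos\theta+g(b)\sin\theta\bigr)^2\nu_G(db).
$$
This is a probability measure, and it is a linear combination of $1$, $\cos2\theta$ and $\sin2\theta$. Therefore $F(\theta)=\mathbb E_{\pi_\theta}\Phi$ is a trigonometric polynomial of degree at most $2r$ with values in $[0,1]$. Differentiating,
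$$
F'(0)=2\sqrt\varepsilon\int g(b)\Psi(G,b)\,\nu_G(db),
\qquad
\Psi(G,b)=\sum_{k\in V}\mathbb E_{\pi_0}[\Phi\mid s_k=b].
$$
Apply Bernstein–Szegő and optimize over $g$. This gives
$$
\varepsilon\operatorname{Var}(\Psi\mid G)\le r^2F(0)(1-F(0)).
$$
Under $\pi_0$ the replaced nodes are fresh samples from the prior, so $F(0)$ has mean $q$ over $G$. By concavity,
$$
\varepsilon\,\mathbb E\operatorname{Var}(\Psi\mid G)\le r^2q(1-q).\tag{5}
$$

**Identifying $\Psi$.** Given $s_k=b$ and the kept set $A\subseteq V\setminus\{k\}$, the mean of $\Phi$ under $\pi_0$ is $\bar f(G^+[R\cup A\cup\{*\}])$. Expand this by (3). A set $S\subsetneq V$ avoids $k$ for $N-|S|$ choices of $k$, and it is then kept with probability $\rho^{|S|}$. Using (4),
$$
\Psi-\mathbb E[\Psi\mid G]=\sum_{S\subsetneq V}(N-|S|)\,\rho^{|S|}\,h_{S\cup\{*\}},
$$
with $0^0=1$. Orthogonality and the identity $\binom N{v-1}(N-v+1)=v\binom Nv$ turn (5) into
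$$
\sum_{v=1}^r\varepsilon v(1-\varepsilon)^{2v-2}(N-v+1)\,w_v\le r^2q(1-q).\tag{6}
$$

**Summing over scales.** For a given $v$, take $\varepsilon=2^{-\lceil\log_2v\rceil}$, so that $1/2<\varepsilon v\le1$. We claim that
$$
\varepsilon v(1-\varepsilon)^{2v-2}\ge\varepsilon v\,e^{-2\varepsilon v}\ge e^{-2}.
$$
This is immediate for $v=1$. For $v\ge2$, use $\log(1-\varepsilon)\ge-\varepsilon/(1-\varepsilon)$ and $(v-1)/(1-\varepsilon)\le v$.

As $v$ ranges over $1,\dots,r$, at most $\log_2(4r)$ values of $\varepsilon$ occur. Sum (6) over them, and use $N-v+1\ge N/2$ and $2e^2<15$. ∎

### A.2 Proof of Theorem 2

**Lemma 5.** *Let $f$ be a $\{1,2\}$-rooted statistic of order $r$ with values in $[0,1]$. Under $G(n,p)$, conditionally on $e_{12}$, let $\mathcal R$ be $f$ minus its $L^2$ projection onto affine functions of the edges. With $N=n-2$,*
$$
\mathbb E\mathcal R^2\le72\,p^2\bigl(\exp(4e^5r^4/N)-1\bigr).
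$$

*Proof.* We first bound $h_S$ pointwise. Fix a graph $x$ on $R\cup S$, where $|S|=v$ and $1\le v\le r$.

Independently make each of the $N$ non-root nodes a copy of $a\in S$ with probability $s_a$, or fresh with probability $1-\sum_as_a$. Edges between copies of distinct nodes, and from copies to roots, follow $x$. All remaining edges other than $e_{12}$ are independent $\mathrm{Bernoulli}(p)$.

The mean $P(s)$ of $f$ is a polynomial of degree at most $r$, bounded by $1$ on the simplex. The monomial $\prod_{a\in S}s_a$ arises by choosing distinct positions for the $v$ nodes, and taking the difference between "copy" and "fresh" at each. By (3), its coefficient is $(N)_v\,h_S(x)$, where $(N)_v$ is the falling factorial.

Let $H$ be the homogeneous part of $P$ of degree $v$. Markov's bound applied to $t\mapsto P(t^2s)$ gives $|H(s)|\le(2r)^{2v}/(2v)!$ on the simplex. By inclusion–exclusion and homogeneity,
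$$
(N)_v|h_S(x)|
=\Bigl|\sum_{A\subseteq S}(-1)^{v-|A|}H(\mathbf 1_A)\Bigr|
\le\frac{2^vv^v(2r)^{2v}}{(2v)!}
\le\Bigl(\frac{2e^2r^2}{v}\Bigr)^v.
$$
Put $B_v=\|h_S\|_\infty$. Since $(N)_v\ge(N/e)^v$,
$$
\binom NvB_v^2\le\frac{(4e^5r^4/N)^v}{v^{2v}\,v!}.\tag{7}
$$

The function $h_S$ depends on at most $2v^2$ edges. Let $K$ count those that are present, and let $\ell$ be the affine function that equals $h_S$ whenever $K\le1$. For $K\ge2$ we have $|h_S-\ell|\le2B_v(K+1)\le3B_vK$. Hence
$$
\mathbb E(h_S-\ell)^2\le18B_v^2\,\mathbb E[K(K-1)]\le72B_v^2v^4p^2.
$$
In the $p$-biased Fourier expansion of $f$, the term $h_S$ collects the edge sets whose non-root endpoints are exactly $S$. Thus $\mathbb E\mathcal R^2$ is the sum over $S$ of the squared distances from $h_S$ to the affine functions. Conclude with (7) and $v^4\le v^{2v}$. ∎

**Part (a).** Let $q_{ij}=\mathbb E[\hat p_{ij}\mid e_{ij}]$, and let $U_{ij}$ be independent uniform variables on $[0,1]$. The edges $\mathbf 1\{U_{ij}\le\hat p_{ij}\}$ form the output. The edges $\mathbf 1\{U_{ij}\le q_{ij}\}$ form $G(n,p')$. It therefore suffices to prove $\mathbb E|\hat p_{12}-q_{12}|=o(p)$.

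By passing to subsequences, we may treat the two terms of the minimum separately. If $r^2\log(4r)=o(np)$, Theorem 1 gives
$$
\mathbb E|\hat p_{12}-q_{12}|\le C\sqrt{p'r^2\log(4r)/n}=o(p).
$$

Now suppose $r^4=o(n)$. The event $e_{12}=1$ has probability $p$, and it contributes $o(p)$ by Theorem 1. Condition on $e_{12}=0$ and write
$$
\hat p_{12}=q+L+\mathcal R,
$$
where $L$ is the centered linear part. Here $q\le p'/(1-p)=O(p)$, and $\mathbb E\mathcal R^2=o(p^2)$ by Lemma 5. It remains to show that $\sigma:=\|L\|_2$ is $o(p)$.

Suppose instead that $\sigma\ge\eta p$ along a subsequence, for some $\eta>0$. By invariance, $L$ is a linear combination of three independent centered binomials: the two root degrees and the number of edges among non-roots. Their variances tend to infinity, so $L/\sigma$ converges in law to $\mathcal N(0,1)$. Since $\hat p_{12}\ge0$,
$$
\mathbb E\mathcal R^2\ge\sigma^2\,\mathbb P(L\le-q-\sigma).
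$$
The ratio $q/\sigma$ is bounded, so the right side is $\Omega(p^2)$. This is a contradiction.

**Part (b).** Put $\vartheta_0=\vartheta(p)$. Then $2\sqrt p\le\vartheta_0\le\min\{\pi\sqrt p,\pi/2\}$. Choose an integer $k$ as follows.

- If $p\le n^{-1/2}$, take $k=\lfloor n^{1/4}/2\rfloor$. Then $k\vartheta_0\le\pi/2$.
- Otherwise, take the least $k\ge\sqrt{np}$ with $|\sin k\vartheta_0|\ge1/\sqrt2$. It exceeds $\sqrt{np}$ by $O(1/\vartheta_0)=O(\sqrt{np})$.

In both cases $k\asymp\max\{\sqrt{np},n^{1/4}\}$ and $k|\sin k\vartheta_0|\asymp\sqrt{np}$.

Let $d_i$ be the input degree of $i$ divided by $n-1$, and set
$$
g_i=\tfrac12\bigl(\cos k\vartheta_0-\cos k\vartheta(d_i)\bigr),
\qquad
\hat p_{ij}=\tfrac12(g_i^2+g_j^2).
$$
Each $g_i$ is a polynomial of degree $k$ in $d_i$, with $|g_i|\le1$. So this is a denoiser of order $2k$.

Let $Z_i=\sqrt n(\vartheta(d_i)-\vartheta_0)$. By the central limit theorem and the delta method, $(Z_1,Z_2)$ converges to two independent standard Gaussians. By (2), the fourth moments of $Z_i$ are bounded. Moreover,
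$$
g_i=\sin\Bigl(k\vartheta_0+\frac{kZ_i}{2\sqrt n}\Bigr)\sin\frac{kZ_i}{2\sqrt n}.
$$
It follows that $\mathbb Eg_i^2=O(p+k^4/n^2)=O(p)$.

Every subsequence has a further subsequence along which $(g_1,g_2)/\sqrt p$ converges to two independent copies of some $\gamma(Z)$, with $Z\sim\mathcal N(0,1)$:

- If $p\to0$, then $k/\sqrt n=o(|\sin k\vartheta_0|)$, and $\gamma(z)=cz$ with $c\ne0$.
- If $p$ has a positive limit, $\gamma(z)$ is a nonzero multiple of $\sin(\phi+cz)\sin(cz)$, with $c>0$.

In either case $\gamma(Z)^2$ is not constant. Fatou's lemma gives $\mathbb Eg_1^2=\Omega(p)$ and $\mathbb E|g_1^2-g_2^2|=\Omega(p)$. Given the input, the output difference $\deg(1)-\deg(2)$ has mean $(n-2)(g_1^2-g_2^2)/2$. Jensen's inequality proves the degree bound.

In $G(n,p')$ the expected absolute degree difference is $O(\sqrt{np})$. Changing $o(n^2p)$ edges changes its average over pairs by $o(np)$, so the coupling in (a) cannot exist. ∎

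### A.3 Proof of Theorem 3

We first obtain tails by applying Theorem 1 to polynomials in $f$.

**Lemma 6.** *In the setting of Theorem 1, with conditional probability at least $1-n^{-3}$,*
$$
|\vartheta(f)-\vartheta(q)|\le Cr\log^{5/2}n/\sqrt n .
$$

*Proof.* We may assume $n\ge5$ and $0<q<1$. Put
$$
L=\lceil2\log_2n\rceil,\qquad
M=\Bigl\lfloor \frac{c\sqrt n}{r\log^{3/2}n}\Bigr\rfloor,\qquad
\delta=\pi4^{-L},
$$
with $c$ a small absolute constant. If $M=0$, the asserted bound exceeds $\pi$ for large $C$. Otherwise put $\eta=\pi^2/M$.

Write $\Delta=|\vartheta(f)-\vartheta(q)|$ and $P(t)=\mathbb P(\Delta>t)$. By (2) and Theorem 1, $P(t_0)\le1/32$ for some $t_0=O(r\sqrt{\log n/n})$.

Let $J$ be the probability density on the circle proportional to
$$
\Bigl(\frac{\sin(Mx/2)}{M\sin(x/2)}\Bigr)^{2L}.
$$
It is an even trigonometric polynomial of degree at most $LM$. The fraction is at least $2/\pi$ for $|x|\le\pi/M$. Its absolute value is at most $\pi/(M|x|)$ for $|x|\le\pi$. Integrating these bounds shows that $J$ puts mass at most $\delta$ on $|x|>\eta$.

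For $t\ge t_0$, take the indicator of $\{x\in[0,\pi]:|x-\vartheta(q)|>t+\eta\}$. Extend it evenly and periodically, convolve it with $J$, and evaluate the result at $\vartheta(f)$. This gives a polynomial $g$ in $f$ of degree at most $LM$, with values in $[0,1]$. It satisfies $g\le\delta$ when $\Delta\le t$, and $g\ge1/2$ when $\Delta>t+2\eta$.

The statistic $g$ has order $LMr$. For small $c$, Theorem 1 gives $\operatorname{Var}g\le\mathbb Eg/16$. Also $\mathbb Eg\le P(t)+\delta\le1/16$. Hence
$$
P(t+2\eta)\le4\,\mathbb Eg^2\le\tfrac12\bigl(P(t)+\delta\bigr).
$$
After $2L$ iterations, $P(t_0+4L\eta)\le4^{-L}+\delta\le n^{-3}$. ∎

**Part (a).** Let $\tilde F$ be the multilinear extension of a $[0,1]$-valued function of degree $d$ on a Boolean cube. Then
$$
|\tilde F(y)-\tilde F(y')|\le\tfrac d2\max_e|\vartheta(y_e)-\vartheta(y'_e)|.\tag{8}
$$
To see this, substitute $y_e=(1-\cos\theta_e)/2$. Along any line whose direction has entries $\pm1$, the result is a $[0,1]$-valued trigonometric polynomial of degree at most $d$. By Bernstein–Szegő, its gradient in $\theta$ has $\ell^1$ norm at most $d/2$.

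The function $f^t_{ij}$ in (1) has values in $[0,1]$, degree at most $D+1$, and order $2D$. Set $p_T=p$ and $p_{t-1}=\mathbb Ef^t_{12}(G(n,p_t))$. Define $F_0=F$ and
$$
F_t(\mathbf E)=\tilde F_{t-1}(f^t(\mathbf E)).
$$
Then $F_t(\mathbf E^t)=\mathbb E[F(\mathbf E^0)\mid\mathbf E^t]$, and $F_t$ has degree at most $k(D+1)^t$.

Take $\mathbf E\sim G(n,p_t)$. The variables $q_{ij}=\mathbb E[f^t_{ij}\mid e_{ij}]$ are independent with mean $p_{t-1}$. By multilinearity, $\mathbb E\tilde F_{t-1}(q)=\mathbb EF_{t-1}(G(n,p_{t-1}))$. Lemma 6, a union bound over pairs, and (8) now give
$$
\bigl|\mathbb EF_t(G(n,p_t))-\mathbb EF_{t-1}(G(n,p_{t-1}))\bigr|
\le CkD(D+1)^{t-1}\frac{\log^{5/2}n}{\sqrt n}+\frac1n .
$$
Summing over $t$ proves the inequality.

For the cut distance, apply it to $F=\frac12\bigl(1+\prod_{ij\in H}(e_{ij}-p_0)\bigr)$ for each four-cycle $H$. The expected four-cycle density of the signed kernel $\mathbf E^0-p_0$ then tends to zero, since degenerate cycles contribute $O(1/n)$. This density is at least the fourth power of the cut norm [20].

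**Part (b).** Write $z_{ij}=2e_{ij}-1$ and $m_i=\frac1{n-1}\sum_{j\ne i}z_{ij}$. For $p=1/2$, Bayes' rule turns (1) into
$$
\mathbb E[z^{t-1}_{ij}\mid\mathbf E^t]=c_tz^t_{ij}+s_t(2\hat p^{\,t}_{ij}-1),
\qquad
c_t=\frac{\alpha_t(1-\bar\alpha_{t-1}^2)}{1-\bar\alpha_t^2},\quad
s_t=\frac{\bar\alpha_{t-1}(1-\alpha_t^2)}{1-\bar\alpha_t^2}.
$$
Here $s_t>0$, $s_1=1$ and $c_1=0$.

For an odd integer $a$, let $A(y)=\sin(a\arcsin y)$. This is a polynomial of degree $a$, bounded by $1$ on $[-1,1]$. When $|ay|\le1$, it satisfies $A(y)=ay(1+O(a^2y^2))$.

Put $\gamma_T=(n-1)^{-1/2}$ and $\gamma_{t-1}=s_ta\gamma_t/2$. Choose $a\asymp n^{1/(2T)}$ so that $a\gamma_1\to1$. For $t\ge2$, use the denoiser
$$
2\hat p^{\,t}_{ij}-1=\tfrac12\bigl(A(m^t_i)+A(m^t_j)\bigr).
$$

Let $\zeta_i=m_i^T/\gamma_T$. With probability tending to one, $\max_i|\zeta_i|=O(\sqrt{\log n})$ and $\frac1n\sum_i\zeta_i=o(1)$. The empirical law of the $\zeta_i$ tends to $\mathcal N(0,1)$ in probability, by the bivariate central limit theorem and Chebyshev's inequality.

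Hoeffding's inequality gives, with probability tending to one, uniformly in $i$ and $t\ge2$,
$$
m_i^{t-1}=c_tm_i^t+\frac{s_t}2\Bigl(A(m_i^t)+\frac1{n-1}\sum_{j\ne i}A(m_j^t)\Bigr)+O\Bigl(\sqrt{\frac{\log n}n}\Bigr).
$$
We claim that $\max_i|m_i^t/\gamma_t-\zeta_i|=o(1)$ for all $t\ge1$. Assume this for some $t\ge2$, and divide the display by $\gamma_{t-1}$. The first and last terms become $O(\sqrt{\log n}/a)$. Since $a\gamma_t=O(1/a)$, the expansion of $A$ makes the middle term $\zeta_i+o(1)$. This proves the claim by downward induction.

It follows that the empirical law of $y_i=A(m_i^1)$ tends to that of $\sin Z$, with $Z\sim\mathcal N(0,1)$. This law has a continuous distribution function $\Gamma$. So the empirical law of $\Gamma(y_i)$ tends to the uniform law on $[0,1]$.

Let $Q_n$ be the tensor Bernstein polynomial of $(y,y')\mapsto W(\Gamma(y),\Gamma(y'))$ on $[-1,1]^2$, of degree $\lfloor D/(2a)\rfloor\to\infty$ in each variable. It is symmetric, takes values in $[0,1]$, and converges uniformly. Use $\hat p^{\,1}_{ij}=Q_n(y_i,y_j)$, which has degree at most $D$.

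Given $\mathbf E^1$, the output edges are independent with probabilities $W(\Gamma(y_i),\Gamma(y_j))+o(1)$. Every subgraph density therefore converges in probability to that of $W$. This is equivalent to convergence in cut distance [20]. ∎

### A.4 Proof of Proposition 4

Divide the real line into $n^3$ bins of equal latent probability. Let $b_j$ be the bin of $u_j$, let $n_b$ be the number of nodes in bin $b$, and put $M=\frac1n\sum_bn_b^2\le n$. With $\mathbf v_b$ the standard basis vectors, define the order-one embedding
$$
\mathbf y_i=\frac1{\sqrt n}\sum_{j\ne i}(2e_{ij}-1)\,\mathbf v_{b_j},
\qquad\text{so that}\qquad \|\mathbf y_i\|^2\le M.
$$

We damp it when $M>4$. In that case $\sum_bn_b(n_b-1)>3n$. Sample each node independently with probability $n^{-1/2}$. Bin $b$ contains at least two sampled nodes with probability at least $c\min\{1,n_b(n_b-1)/n\}$, independently across bins. So, for large $n$, with probability bounded below the sample has size at most $2\sqrt n$ and contains two nodes in the same bin.

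Ambainis's algorithm [21] finds a repeated value among $m$ items, if there is one, with constant probability and $O(m^{2/3})$ quantum queries. Run it on $C\log n$ independent samples, discarding oversized samples and verifying each reported pair. Let $\chi$ be the probability that no pair is found, averaged over relabelings of the nodes.

The acceptance probability of a $t$-query algorithm is a polynomial of degree at most $2t$ in the indicators $\mathbf 1\{b_j=b\}$ [22]. Thus $\chi$ is invariant, lies in $[0,1]$, and has order $O(n^{1/3}\log n)$. It equals $1$ when all $b_j$ are distinct, and it is at most $1/n$ when $M>4$.

Set $\mathbf x_i=\chi\mathbf y_i/2$. Then $\|\mathbf x_i\|\le1$ on every input. With probability at least $1-1/n$ the $b_j$ are distinct, and then $\|\mathbf x_i\|^2=(n-1)/(4n)$. Each coordinate of $\mathbb E[\mathbf x_i\mid u_i]$ has absolute value at most $n^{-5/2}$, so this conditional mean has squared norm at most $n^{-2}$. The claim follows. ∎
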